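# POLYLOGARITHMICALLY MANY ROUNDS OF STRATEGIC FEEDBACK ARE WORTH THE WHOLE CATALOGUE IN APPROXIMATE EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An assistant with a catalogue of $N$ items can show only a few of them, so it needs to learn what the user wants. Without commitment, it is then tempted to exploit what it learns. We study this conflict in sequential delegated menu design, where revealed items remain available. For every finite instance, every slate size, and every fixed welfare budget $\epsilon>0$ and tolerance $\delta>0$, we show that $(\log N)^{O(1/\delta)}$ rounds support an approximate equilibrium whose value equals that of the best lottery over menus of unlimited size. The user behaves exactly optimally, and the assistant can gain at most $\delta$ by deviating. A fine of $\delta$ for visible deviations makes the equilibrium exact. The user hides one sincere request among lists of decoys, which shrink as the deadline approaches.

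We also prove lower bounds. For assistants that randomize only before receiving feedback, with slates of at least three items, the exponent $\Theta(1/\delta)$ is optimal in the worst case, and exact equilibria without a fine can require $N^{\Omega(1)}$ rounds. Under arbitrary randomization, the exponent must still grow polynomially in $1/\delta$, on instances whose slate size and budget depend on $\delta$.

## 1 INTRODUCTION

A shopping assistant may have millions of products and room to show a handful. If it could show any number, it would display a carefully chosen menu and let the user pick. If it could commit, it would announce that menu, ask for the user's favorite, and show that one item. An assistant that can do neither has a hold-up problem. Once it hears the request, it prefers to show something more profitable. Users anticipate this and change their requests.

Anonymous (2026) introduced *sequential delegated menu design* to study how much strategic feedback is worth to such an assistant. Their collapse theorem assumes strict preferences and that each user type ends with a single item. If these items fit together in one reachable menu, feedback is worth nothing beyond the best non-adaptive policy. Their Appendix F.10 notes that the conclusion can fail without reachability, but does not say what is then attainable. Yet a catalogue too large to display is the usual reason to personalize.

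We show that in this regime a short conversation can take the place of both display capacity and commitment, up to a small slack in the assistant's incentives. Our benchmark is the *catalogue value*, the payoff of the best welfare-feasible lottery over menus of any size.

**(1) Attaining the catalogue value (Section 3).** For fixed $\epsilon,\delta>0$, every instance has a $\delta$-equilibrium that attains the catalogue value within $(\log N)^{O(1/\delta)}$ rounds. The bound does not depend on the number of types, the prior, the slate size, or the conflict of interest. Truthful feedback can be nearly worthless over the same horizon. Our assistant randomizes only before receiving feedback, and under strict preferences no such assistant can do better in any number of rounds.

**(2) A matching lower bound (Section 4.1).** For this class of assistants, with slate size at least three and $\epsilon=\delta$ small, $(\log N)^{\Omega(1/\delta)}$ rounds can be necessary. The slack is also essential: without it, $N^{\Omega(1)}$ rounds can be necessary.

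**(3) A lower bound for arbitrary randomization (Section 4.2).** Randomizing after feedback defeats the collapse theorem, but it does not yield a fixed polynomial in $\log N$. For a suitable slate size and budget, the exponent must be $\Omega(\delta^{-1/16})$.

**Related work.** Our model is that of Anonymous (2026). Three other lines of work are close.

*Disclosure and personalization.* Ichihashi (2020) and Hidir & Vellodi (2021) study consumers who trade better product matches against price discrimination. In the bargaining model of Hidir (2017), hold-up makes communication coarse, and gradual disclosure does not help the buyer. Bergemann et al. (2015) split a market into segments in which the original price stays optimal. Our posteriors play a similar role for a whole menu. Dong et al. (2026) balance the cost of communicating preferences against the size of a recommendation set. We instead bound the length of a self-enforcing interaction under arbitrary preferences.

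*Substitutes for commitment.* Long conversations can enlarge the set of cheap-talk outcomes (Aumann & Hart, 2003). Infinite-horizon bargaining can restore commitment payoffs in particular environments (Ausubel & Deneckere, 1989; Ali et al., 2023); see also Whitmeyer (2026) on sellers of several goods. Gradual exchange mitigates hold-up (Pitchford & Snyder, 2004; Hörner & Skrzypacz, 2016), and a small optimization slack can prevent finite-horizon unraveling (Radner, 1980). We use the last two ideas. In our construction the deadline helps, because it limits what a deviating assistant can still reveal.

*Hidden rounds and sampling.* Hiding the decisive round among fake ones is a device from rational secret sharing and partially fair computation (Halpern & Teague, 2004; Gordon & Katz, 2012). Our incentive bound is an Occam argument (Blumer et al., 1987), and our small codebooks are in the spirit of Newman (1991). The new step is to treat the user's requests as a sample that the assistant lacks the remaining capacity to overfit.

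## 2 PRELIMINARIES

**Items and types.** The catalogue $X$ has $N\ge2$ items. The user's private type $\eta$ is drawn from a full-support prior $p$ on a finite set. Item $x$ gives the user utility $U_\eta(x)\in[0,1]$ and the assistant payoff $U_a(x,\eta)\in[0,1]$. From a nonempty menu $A$, the user chooses its favorite item $x^\star(A,\eta)$, breaking ties by a fixed order that may depend on its type. The assistant's payoff and the user's regret are
$$G_a(A,\eta)=U_a(x^\star(A,\eta),\eta),\qquad G_u(A,\eta)=\max_{x\in X}U_\eta(x)-U_\eta(x^\star(A,\eta)).$$

In Anonymous (2026), the payoff $U_a$ and the tie-breaking order are type-independent, and utilities are additive over features. Our upper bound needs none of these restrictions. Our lower bounds respect all of them, since any utility table can be written with one feature.

**Interaction.** The menu starts empty. In each of $T$ rounds, the assistant adds a slate of at most $k$ new items, and the user then reports one item from the accumulated menu. Only the first slate must be nonempty. Reports do not enter payoffs. After round $T$, the user chooses from the terminal menu $A$. A policy is *welfare-feasible* against a given user strategy if $\mathbb E[G_u(A,\eta)]\le\epsilon$.

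**Equilibrium.** Strategies may depend on the full public history. By Kuhn's theorem, we may describe them using private randomization.

**Definition 2.1 ($\delta$-equilibrium).** *An assistant policy $\pi$ and a user strategy $\sigma$ form a $\delta$-equilibrium if:*

1. *$\pi$ is welfare-feasible against $\sigma$;*
2. *no policy that is welfare-feasible against $\sigma$ raises the assistant's expected payoff by more than $\delta$;*
3. *$\sigma$ is exactly optimal against $\pi$, for every type and at every history.*

*Its value is the assistant's expected payoff. It is* resolved *if $\pi$ randomizes only when choosing the first slate.*

The welfare-feasible assessments of Anonymous (2026, Definition 5.1) are $0$-equilibria, because history dependence does not help against Markov strategies. Our lower bounds therefore cover them. We do not claim that the strategies we construct are Markov.

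**Benchmark.** The *catalogue value* is
$$\mathrm{OPT}_{\rm cat}(\epsilon)=\max_\mu\big\{\mathbb E[G_a(A,\eta)]:\ \mathbb E[G_u(A,\eta)]\le\epsilon\big\},$$
where $\mu$ ranges over lotteries on all nonempty menus and $A\sim\mu$ is independent of $\eta$. It does not depend on $k$ or $T$. The next observation adapts the self-selection argument of Anonymous (2026, Section 5.3).

**Proposition 2.1 (Ceiling for resolved equilibria).** *Assume strict preferences. In a resolved $\delta$-equilibrium, the first slate determines a menu $Q$ such that the terminal menu lies in $Q$ and every type $\eta$ ends with $x^\star(Q,\eta)$. In particular, the value is at most $\mathrm{OPT}_{\rm cat}(\epsilon)$.*

*Proof.* Given the first slate, the reports determine the terminal menu. Let $Q$ be the union of these menus over all report sequences. Type $\eta$ can obtain $x^\star(Q,\eta)$, and every other obtainable item is strictly worse. Since $Q$ is independent of $\eta$, its law is feasible for the benchmark. □

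The catalogue value can far exceed the value of truthful feedback, under which the user always reports its current favorite. Take $n$ equally likely types and items $o,x_1,\dots,x_n$, with a common tie-breaking order. Type $i$ values $x_i$ at $1$, $o$ at $1-\epsilon$, and all else at $0$. The assistant earns $0$ from $o$ and $1$ otherwise. The catalogue value is $1$. Under truthful feedback, all types whose item has not yet appeared report alike. A type's own item therefore appears with probability at most $kT/n$, and the value is at most $kT/n+\epsilon$.

## 3 ATTAINING THE CATALOGUE VALUE WITH DECOY REQUESTS

We now show that the ceiling is attained after polylogarithmically many rounds. A *visible deviation* is a slate to which $\pi$ assigns probability zero at the current history.

**Theorem 3.1 (Catalogue value in approximate equilibrium).** *Let $\delta,\epsilon\in(0,1]$, $k\ge1$, and*
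$$T\ \ge\ \left(\frac{2000\ln N}{\delta^2\epsilon^2}\right)^{\lceil 2/\delta\rceil}.$$
*Every instance has a resolved $\delta$-equilibrium of value $\mathrm{OPT}_{\rm cat}(\epsilon)$. In this equilibrium, a welfare-feasible policy gains at most $\delta$ times its probability of making a visible deviation. Hence the equilibrium is exact if the assistant pays a one-time fine of $\delta$ for deviating visibly.*

*Proof sketch.* The assistant draws a menu $P$ from an optimal lottery and identifies it through the first slate. In each of $J=\lceil2/\delta\rceil$ stages, the user names a list of items from $P$, and the assistant displays it. One secretly chosen list contains the user's favorite item in $P$. The other entries imitate the favorites of random users. After a visible deviation, the user reports at random.

Suppose the assistant deviates in stage $j$. If the sincere request comes later, it has learned nothing and cannot beat an optimal menu. If the request came earlier, it lies in a list that is long compared with the number of items the assistant can still reveal. No set of that size improves $P$ on the population, so by uniform convergence none improves it much on the list. Only the current list can be exploited, and it is the sincere one with probability $1/J$. See Appendix A. □

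With $m$ features of bounded size, $\ln N=O(m)$, so the horizon is polynomial in $m$ for fixed $\delta$ and $\epsilon$. The theorem also applies to multi-product pricing.

**Corollary 3.2 (Selling through binding quotes).** *A seller of $m$ goods faces a buyer with a finite prior over arbitrary $[0,1]$-valued bundle valuations. In each round, the seller may issue one irrevocable quote: a bundle and a price from a finite grid $\Gamma\subset[0,1]$. The buyer finally accepts at most one quote, breaking ties in the seller's favor. For fixed $\delta>0$, the revenue of the best deterministic price list on $\Gamma$ is attained in a $\delta$-equilibrium with $(1+m+\log|\Gamma|)^{O(1/\delta)}$ rounds, up to a factor depending only on $\delta$.*

*Proof.* Treat the $2^m|\Gamma|$ quotes as items. Utility is the positive part of the buyer's surplus. The seller earns the price if that surplus is nonnegative, and zero otherwise. Apply Theorem 3.1 with $k=1$ and the vacuous budget $\epsilon=1$. □

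## 4 HOW LONG THE INTERACTION MUST BE

The protocol displays items on about $1/\delta$ different time scales. We now ask whether this is necessary.

### 4.1 Resolved Equilibria

**Theorem 4.1 (Optimal exponent and necessity of slack).** *Fix $k\ge3$ and $\epsilon\in(0,10^{-3}]$. Each statement below holds on a family of instances with arbitrarily large $N$, strict preferences, and type-independent assistant payoffs.*

*(i) A resolved $\epsilon$-equilibrium of value at least $\mathrm{OPT}_{\rm cat}(\epsilon)-\epsilon$ requires $T\ge(\ln N)^{1/(900\epsilon)}$.*

*(ii) A resolved $0$-equilibrium of value at least $\mathrm{OPT}_{\rm cat}(\epsilon)-\epsilon$ requires $T\ge cN^{1/9}$, where $c>0$ depends only on $k$ and $\epsilon$.*

*Proof sketch.* The catalogue contains upgrades, each of which raises the assistant's payoff from several low-paying types at once. If many upgrades were obtainable in equilibrium, high-paying types would obtain them too. An unexpected deviation can still use them almost without loss. Consequently, only an $O(\epsilon)$ fraction of low-paying users can be served on each time scale. Without slack, a single upgrade in the last round is already profitable. See Appendix B.2. □

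With $\delta=\epsilon$, Theorems 3.1 and 4.1 identify the worst-case horizon for resolved equilibria with $k\ge3$ as $(\log N)^{\Theta(1/\delta)}$. They also show that an arbitrarily small fixed fine can reduce the horizon from polynomial to polylogarithmic.

### 4.2 Arbitrary Randomization

**Theorem 4.2 (The exponent must grow).** *Let $s\ge2$ be an integer, $\delta=s^{-16}/100$, and $k=2s^2$. There are a budget $\epsilon>0$, depending only on $s$, and instances with arbitrarily large $N$ and type-independent assistant payoffs with the following property. Every $\delta$-equilibrium of value at least $\mathrm{OPT}_{\rm cat}(\epsilon)-\delta$ has*
$$T\ge(\ln N)^{(s-1)/3}.$$
*In these instances, users break ties in the assistant's favor.*

*Proof sketch.* Types are the nodes of a tree of depth $s^2$. An upgrade for a node also attracts all but a few of its children. It is deterred only if the assistant's belief is spread over many of those children. The children must also be served, so their own children must be spread out in turn. A short interaction cannot sustain this branching. See Appendix B.3. □

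## 5 CONCLUSION AND FUTURE WORK

Up to a small incentive slack, strategic feedback lets an assistant without commitment earn what it would earn with unlimited display capacity. Polylogarithmically many rounds suffice for fixed $\delta$ and $\epsilon$, and the exponent must depend on $\delta$.

Theorem 3.1 is an existence result. Its constants are large, it takes an optimal menu lottery as given, and it relies on users mixing among reports over which they are indifferent. We have not determined whether exact equilibria that randomize after feedback can approach the catalogue value in polylogarithmic time. For general $\delta$-equilibria, the optimal exponent lies between $\Omega(\delta^{-1/16})$ and $O(1/\delta)$.

## A OMITTED PROOFS FOR SECTION 3

### A.1 Pricing the Welfare Constraint

The catalogue value is a linear program, and the menu $X$ is feasible for it. Let $\lambda\ge0$ be an optimal multiplier of the welfare constraint. Define
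$$w(A,\eta)=G_a(A,\eta)-\lambda G_u(A,\eta),\qquad W(A)=\mathbb E_{\eta\sim p}[w(A,\eta)],\qquad W^\star=\max_{A\neq\varnothing}W(A).$$
By duality,
$$\mathrm{OPT}_{\rm cat}(\epsilon)=W^\star+\lambda\epsilon.\tag{1}$$
Since $W^\star\ge W(X)\ge0$, we have $\lambda\le1/\epsilon$. Thus $w\le1$, and $w$ takes values in an interval of length $2/\epsilon$.

Fix a basic optimal lottery $\mu$. It is supported on at most two menus, and each maximizes $W$ by complementary slackness. Choose a *marker* item in each of these menus. Two distinct nonempty sets have distinct representatives, so we may take the markers to be distinct.

### A.2 Representative Lists

We need lists that are quick to name, have exactly the right marginals, and are all representative. We use Hoeffding's inequality (1963): the mean of $n$ i.i.d. variables in an interval of length $\rho$ deviates from its expectation by more than $t$ with probability at most $2e^{-2nt^2/\rho^2}$.

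**Lemma A.1 (Codebook).** *Let $\nu$ be a distribution on at most $N$ items, and let $c\ge0$. Let $\mathcal F$ contain at most $N^{2c}$ functions, each with values in an interval of length $\rho$. Let $0<\xi\le\rho$, and let $M$ be an integer with*
$$4(\rho/\xi)^2(2c+3)\ln N<M\le N.$$
*There is a distribution $\Lambda$ on lists of length $M$ such that:*

*(a) each coordinate has law $\nu$;*

*(b) the support contains at most $N^2$ lists;*

*(c) on every list in the support, the average of every $f\in\mathcal F$ is within $\xi$ of $\mathbb E_\nu f$.*

*Proof.* Partition the circle $\mathbb R/\mathbb Z$ into left-closed, right-open arcs of lengths $\nu(x)$. Let $\varphi$ map each arc to its item. For shifts $s_1,\dots,s_M$, put
$$\ell(u)=(\varphi(u+s_1),\dots,\varphi(u+s_M)).$$
Let $\Lambda$ be the law of $\ell(u)$ for uniform $u$. Property (a) holds for all shifts.

The map $\ell$ is a right-continuous step function. It takes each of its values at some point $a-s_i$, where $a$ is the left endpoint of an arc. There are at most $NM\le N^2$ such points, which proves (b).

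Now draw the shifts independently and uniformly. For fixed $a$ and $i$, the coordinates of $\ell(a-s_i)$ other than the $i$th are i.i.d. with law $\nu$. For fixed $f$, their average misses $\mathbb E_\nu f$ by more than $\xi/2$ with probability at most
$$2e^{-(M-1)\xi^2/(2\rho^2)}\le 2e^{-M\xi^2/(4\rho^2)}<2N^{-2c-3}.$$
There are at most $N^{2c+2}$ triples $(a,i,f)$, so some choice of shifts avoids all these events. Including the $i$th coordinate moves an average by at most $\rho/M\le\xi/2$. This proves (c). □

### A.3 The Strategies

**Schedule.** Set
$$J=\lceil2/\delta\rceil,\qquad L=\left\lceil\frac{800\ln N}{\delta^2\epsilon^2}\right\rceil,\qquad b=\lceil2\log_2N\rceil.$$
Define
$$r_J=0,\qquad r_{j-1}=r_j+b+L(r_j+1),\qquad M_j=kL(r_j+1).$$
Stage $j$ has $b$ talking rounds followed by $L(r_j+1)$ display rounds, and $r_j$ rounds remain after it. Since $b\le L-1$, we have $r_{j-1}+1\le2L(r_j+1)$. Hence $r_0+2\le(2L+1)^J\le T$.

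In round 1, the assistant draws $P\sim\mu$ and reveals its marker. If $|P|=1$ or $k(T-1)\ge N$, it then reveals the rest of $P$ on a fixed schedule, while the user reports uniformly at random. We call this the *direct case*.

Otherwise, the assistant reveals a fixed second item of $P$ in round 2 and waits until $r_0$ rounds remain. In this case, $M_j\le k(T-1)<N$ for all $j$.

**Codebooks.** Let $\nu$ be the law of $x^\star(P,\eta)$. For $x$ in its support, let $p(\cdot\mid x)$ be the prior conditioned on $x^\star(P,\eta)=x$. For $C\subseteq X$, define
$$f_C(x)=\mathbb E_{\eta\sim p(\cdot\mid x)}[w(P\cup C,\eta)].$$
Then $\mathbb E_\nu f_C=W(P\cup C)\le W^\star$, with equality for $C=\varnothing$.

There are at most $(N+1)^{kr_j}\le N^{2kr_j}$ sets $C$ of size at most $kr_j$. Apply Lemma A.1 to their functions, with $c=kr_j$, $\rho=2/\epsilon$, $\xi=\delta/4$, and $M=M_j$. The lower bound on $M$ holds because $800k(r_j+1)>256(2kr_j+3)$.

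We obtain a distribution $\Lambda_j$. Write $\bar f(\ell)$ for the average of $f$ on a list $\ell$. Every list in the support of $\Lambda_j$ satisfies
$$\bar f_\varnothing(\ell)\ge W^\star-\delta/4,\qquad \bar f_C(\ell)\le W^\star+\delta/4\quad\text{whenever }|C|\le kr_j.\tag{2}$$
Fix a surjection from $\{0,1\}^b$ onto this support.

**The assistant.** In talking rounds, it reveals nothing. It reads a report of the marker as $0$ and any other report as $1$. The $b$ bits of stage $j$ name a list $\ell_j$. In the display rounds, it goes through this list at $k$ entries per round, omitting repetitions and items already shown.

**The user.** Type $\eta$ privately draws a stage $I$ uniformly from $\{1,\dots,J\}$ and a position $i$ uniformly from $\{1,\dots,M_I\}$. It draws $\ell_I$ from $\Lambda_I$ conditioned on the $i$th entry being $x^\star(P,\eta)$. It draws every other list $\ell_j$ independently from $\Lambda_j$.

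The user transmits each list through a uniformly chosen preimage in $\{0,1\}^b$. It sends a $1$ by reporting a uniformly chosen item other than the marker. Outside talking rounds, it reports uniformly.

**Other histories.** After a visible deviation, every type reports uniformly. The assistant then keeps the posterior it held at its first deviation and ignores all later reports. It follows a deterministic completion of the current menu that maximizes the posterior expectation of $w$.

It remains to consider histories with no visible deviation that have probability zero for type $\eta$. There, the type plays a best response to $\pi$, found by backward induction. This clause is never invoked with positive probability, whatever policy the assistant uses.

### A.4 Proof of Theorem 3.1

**Value and welfare.** Under $(\pi,\sigma)$, the terminal menu lies in $P$ and contains $x^\star(P,\eta)$. The payoff and regret are therefore those of $\mu$.

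**User optimality.** At a history with no visible deviation, $\pi$ will only ever reveal items of $P$. If the history has positive probability for type $\eta$, the prescribed continuation obtains $x^\star(P,\eta)$ with certainty, so it is optimal. If the history has probability zero, the continuation is optimal by definition. After a visible deviation, reports are ignored and all are optimal.

**The assistant's information.** By Lemma A.1(a),
$$\Pr[\eta,\ I=j,\ i,\ \ell_1,\dots,\ell_J]=\frac1{JM_j}\;p(\eta\mid\ell_{j,i})\prod_{t=1}^J\Lambda_t(\ell_t).\tag{3}$$
Thus the lists are mutually independent and independent of $(I,i)$. Given $I=j$ and all lists, the type has the law $p(\cdot\mid x)$ for a uniformly chosen entry $x$ of $\ell_j$. Given $I>j$ and only $\ell_1,\dots,\ell_j$, the type has law $p$.

**Lemma A.2 (Continuation values).** *At every history with no visible deviation at which the assistant moves, following $\pi$ gives conditional expected $w$ at least $W^\star-\delta/4$. Any continuation that starts with a visible deviation gives at most $W^\star+3\delta/4$.*

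*Proof.* In the direct case, and before stage 1, the reports carry no information. Following $\pi$ then gives $W^\star$. A deviation produces a terminal menu independent of the type, so it gives at most $W^\star$.

Consider a history in stage $j$. By (3), the value of following $\pi$, conditional on this history and all lists, is $J^{-1}\sum_t\bar f_\varnothing(\ell_t)$. By (2), this is at least $W^\star-\delta/4$.

Now suppose the assistant deviates. Let $A$ be the terminal menu, and let $C$ contain the items revealed from the start of stage $j$ onward. Then $A\subseteq P\cup C$, and
$$|C|\le kr_{j-1}\le kr_t\qquad\text{for all }t<j.$$
Reports before the deviation depend on $(\eta,I)$ only through $\ell_1,\dots,\ell_j$. Later reports are uniform. Hence, given these lists, the history and $A$ are independent of $(\eta,I)$. Condition on these lists, the history, and $A$.

- If $I=t<j$, then $A$ contains both $C$ and $x^\star(P,\eta)$. The user therefore chooses the same item from $A$ as from $P\cup C$. The expected value is $\bar f_C(\ell_t)\le W^\star+\delta/4$.
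- If $I>j$, the type has law $p$. The expected value is $W(A)\le W^\star$.
- The case $I=j$ has probability $1/J\le\delta/2$, and $w\le1$.

Since $W^\star\ge0$, the total is at most $W^\star+\delta/4+\delta/2$. □

**Assistant optimality.** Let $\pi'$ be any policy, and let $q$ be its probability of making a visible deviation. Let $\pi''$ imitate $\pi'$ until the latter is about to deviate visibly, and follow $\pi$ from then on.

The policy $\pi''$ implements a lottery over the menus in the support of $\mu$, so $\mathbb E^{\pi''}[w]=W^\star$. Lemma A.2 gives $\mathbb E^{\pi'}[w]\le W^\star+\delta q$. If $\pi'$ is welfare-feasible, then (1) yields
$$\mathbb E^{\pi'}[G_a]\le W^\star+\delta q+\lambda\epsilon=\mathrm{OPT}_{\rm cat}(\epsilon)+\delta q.$$
This proves Theorem 3.1. □

Lemma A.2 holds history by history, and every report has positive probability under the assistant's belief. The strategies therefore also form a perfect Bayesian equilibrium of the game in which the assistant maximizes $w$ minus the fine.

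## B OMITTED PROOFS FOR SECTION 4

### B.1 Epochs and Checkpoints

Fix an integer $B\ge2$, and now let $J=\lfloor\log_BT\rfloor+1$. For $j=1,\dots,J$, *epoch* $j$ consists of the rounds $t$ with
$$B^{J-j}\le T-t+1<B^{J-j+1}.$$
Let $h_j$ be the history through the last slate of epoch $j$, and put $K_j=kB^{J-j}$. At most $BK_j$ items are revealed in this epoch.

To *deviate at checkpoint $j$*, the assistant follows $\pi$ until the last round of epoch $j$ and draws that round's slate privately. It now knows $h_j$, whose joint law with the type is the same as in equilibrium. It discards the drawn slate, ignores further reports, and reveals any $K_j$ or fewer items. Items that are already present are simply omitted.

We will use the fact that $BK_j$ objects can be split into $\lceil K_j/3\rceil$ groups of size at most $3B$.

### B.2 Proof of Theorem 4.1

**The instance.** Choose integers $d\ge1$ and $m\ge1/\epsilon$. Put $n=dm^2$ and $v=12\epsilon$.

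| Item | Assistant payoff |
|---|---|
| default item $o$ | $0$ |
| personal item $x_i$, for $i\in[n]$ | $v$ |
| upgrade $y_{S,c}$, for $\varnothing\ne S\subseteq[n]$ with $\lvert S\rvert\le d$, and color $c\in[m]$ | $1/4$ |
| premium item $z$ | $1$ |

With probability $1/2$, the user is a uniformly random *low* type $i\in[n]$. Its acceptable items, from best to worst, are the upgrades $y_{S,c}$ with $i\in S$, then $x_i$, then $o$. We say that these upgrades *list* $i$.

Otherwise, the user is a *high* type, given by a uniformly random function $f$ from sets $S$ to colors. Its acceptable items, from best to worst, are the upgrades $y_{S,f(S)}$, then $z$, then $o$.

Each type has distinct utilities in $[1-1/m,1]$ for acceptable items, and distinct utilities in $[0,1/4]$ for the others. Low types rank $z$ first among their unacceptable items. An acceptable choice has regret at most $1/m\le\epsilon$. An unacceptable choice has regret at least $1/2$, so its equilibrium probability is at most $2\epsilon$.

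**Near-optimal equilibria.** The menu $\{z,x_1,\dots,x_n\}$ shows that $\mathrm{OPT}_{\rm cat}(\epsilon)\ge(1+v)/2$. Consider a resolved equilibrium of value $V\ge(1+v)/2-\epsilon$. Let $Q$ be the menu from Proposition 2.1.

Suppose $Q$ contains $Z$ upgrades, of which $Z_S$ have set $S$. The fraction of high types that choose an upgrade is
$$\alpha(Q)=1-\prod_S(1-Z_S/m)\ \ge\ 1-e^{-Z/m}\ \ge\ \tfrac12\min\{1,Z/m\}.\tag{4}$$
The fraction of low types listed in $Q$ is at most $\min\{1,Z/m^2\}\le2\alpha(Q)$.

Let $\alpha=\mathbb E[\alpha(Q)]$. Let $\theta$ be the probability that a low type chooses its personal item. Then
$$V\le\frac12\Big(1-\frac{3\alpha}4\Big)+\frac12\Big(\frac\alpha2+v\theta\Big)+2\epsilon=\frac12-\frac\alpha8+\frac{v\theta}2+2\epsilon.$$
It follows that $\alpha/8+v(1-\theta)/2\le3\epsilon$. Hence
$$\alpha\le24\epsilon,\qquad\theta\ge\tfrac12,\qquad V\le\tfrac12+8\epsilon.\tag{5}$$

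**Part (i).** Take $d=3B$ and $m=\lceil kB^{1/\epsilon}/\epsilon\rceil$. We show that $T\ge B^{1/(600\epsilon)}$. We may assume $T\le B^{1/\epsilon}$, so that $kT/m\le\epsilon$.

Let $\theta_j$ be the probability that a low type's personal item is revealed in epoch $j$. Deviate at checkpoint $j$ by revealing $o$, $z$, and upgrades that list every $i$ whose personal item belongs to that epoch. Choose their colors independently and uniformly. These items fit because $2+\lceil K_j/3\rceil\le K_j$ for $K_j\ge3$. The deviation is welfare-feasible because it reveals $o$.

A high type finds an acceptable upgrade among the earlier items with probability at most $\alpha$. It finds one among the new items with probability at most $kT/m$. Otherwise, it chooses $z$. Every listed low type chooses an upgrade. Assistant optimality and (5) give
$$\tfrac12(1-25\epsilon)+\theta_j/8\ \le\ V+\epsilon\ \le\ \tfrac12+9\epsilon.$$
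Thus $\theta_j\le172\epsilon$. Since $\sum_j\theta_j\ge\theta\ge1/2$, we obtain $J\ge1/(344\epsilon)$. As $\epsilon\le10^{-3}$,
$$T\ge B^{J-1}\ge B^{1/(600\epsilon)}.$$

Finally, $N\le2+n+mn^{d}$, so $\ln N=O(B\ln B)$ for fixed $k$ and $\epsilon$. For large $B$, we have $\ln N\le B^{3/2}$, which proves (i).

**Part (ii).** Take $d=4$, so that $N=O(m^9)$. Call the first slate *good* if its menu $Q$ has $Z\le m$. By (4) and (5), it is good with probability at least $1-48\epsilon$. With probability at least $\frac12(\frac12-48\epsilon)\ge\frac15$, the first slate is good and the user is a low type that chooses its personal item.

After a good first slate, change only the last round. Let $S_T$ be the prescribed last slate and $A$ the prescribed terminal menu. Reveal instead:

- the premium item $z$, and also $o$ if $o\in S_T$;
- upgrades with independent uniform colors that list exactly the indices $i$ with $x_i\in S_T$, together with one uniformly chosen index with $x_i\in A$, if there is one.

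This needs at most $\lceil(k+1)/4\rceil\le k-2$ upgrades. We compare outcomes in four cases.

1. A high type has regret at most $1/m$. The assistant's payoff from it falls only if it accepts a new upgrade, which has probability at most $k/m$.
2. Low types listed in $Q$ make up at most a $1/m$ fraction of low types. We bound the changes in their payoff and regret by $1$.
3. Any other low type with its personal item in $A$ now chooses that item or an upgrade. Its regret does not rise. With probability at least $1/(kT)$ it is upgraded, which gains the assistant $1/4-v\ge1/5$.
4. Each remaining low type chooses $o$ if it did so before. Otherwise it chooses $z$, which neither lowers the payoff nor raises the regret.

Expected payoff therefore rises by at least $1/(25kT)-(k+1)/m$, and expected regret rises by at most $1/m$.

To restore feasibility, use the policy that reveals only $o$ with probability $1/(\epsilon m)$. Expected regret is then at most
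$$\Big(1-\frac1{\epsilon m}\Big)\Big(\epsilon+\frac1m\Big)+\frac1{\epsilon m}\cdot\frac1m=\epsilon.$$
This costs at most $1/(\epsilon m)$ in payoff. Exact assistant optimality now requires
$$\frac1{25kT}\le\frac{k+1+1/\epsilon}{m}.$$
Hence $T=\Omega(m)=\Omega(N^{1/9})$. □

### B.3 Proof of Theorem 4.2

**Parameters and types.** Put
$$D=s^2,\quad v=\frac1{10D^4},\quad \kappa=\frac{v^2}{4D},\quad \epsilon=\kappa^{D+1},\quad g=\frac{1-v}{2D-2},\quad a_l=2g(l-1).$$
Then $\delta=v^2$, $k=2D$, and $v<1/(2D)\le g\le1/2$. Let $\bar a$ be the average of $a_1,\dots,a_D$.

Take $B\ge k$ and $n=\lceil B/\kappa\rceil$. Types are the nodes at levels $1,\dots,D$ of the complete $n$-ary tree. The prior chooses a uniform level and then a uniform node at that level.

**Items.** The items of level $l$ are:

- a default item $o_l$, with payoff $a_l$;
- a personal item $x_u$ for each level-$l$ node $u$, with payoff $a_l+v$;
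- if $l<D$, an upgrade with payoff $a_l+g$ for each nonempty collection of at most $3B$ pairs $(u,S)$. The nodes $u$ are distinct and have level $l$, and each $S$ is a set of at most $B$ children of $u$.

An upgrade containing $(u,S)$ *targets* $u$ and *attracts* every child of $u$ outside $S$.

**Preferences.** Utility is one minus loss. A level-$l$ type $u$ has:

- loss $0$ for upgrades that attract it;
- loss $\epsilon$ for upgrades that target it, for $x_u$ and $o_l$, and for all remaining items of levels below $l$;
- loss $\kappa^l$ for all other items, which we call unacceptable.

Ties are broken by a common order that ranks higher assistant payoffs first. The menu of all personal items is welfare-feasible, so $\mathrm{OPT}_{\rm cat}(\epsilon)\ge\bar a+v$.

Fix a $\delta$-equilibrium of value $V\ge\bar a+v-v^2$. Suppose, for a contradiction, that $T<B^{s-1}$. Then there are $J\le s-1$ epochs.

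**Step 1: Almost all types choose their personal items.** Conditional on level $l$, let $\alpha_l$, $\beta_l$, $\theta_l$, and $e_l$ be the respective probabilities of choosing a targeting upgrade, an attracting upgrade, the personal item, and an unacceptable item. Note that $\alpha_D=\beta_1=0$.

An unacceptable item has regret at least $\kappa^l-\epsilon\ge\kappa^l/2$. Welfare feasibility gives
$$e_l\le2D\epsilon/\kappa^l\le2D\kappa.$$

Let a uniformly random level-$(l+1)$ type imitate its parent's reports, and consider the item that the parent would choose. If it targets the parent, it attracts the imitator with probability at least $1-B/n\ge1-\kappa$. If it is acceptable to the parent, the imitator loses at most $\epsilon$ from it. In every case, the imitator loses at most $\kappa^{l+1}$. The expected loss from imitation is therefore at most
$$\epsilon\big(1-(1-\kappa)\alpha_l\big)+\kappa^{l+1}e_l\le\epsilon(1-\alpha_l+3D\kappa).$$
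The equilibrium loss at level $l+1$ is at least $\epsilon(1-\beta_{l+1})$. User optimality implies $\beta_{l+1}\ge\alpha_l-3D\kappa$.

Relative to $a_l$, a targeting upgrade pays $g$ more and an attracting upgrade pays $g$ less. Writing $\bar\theta$ for the average of the $\theta_l$, we obtain
$$V\le\bar a+\frac1D\sum_l\big(g\alpha_l-g\beta_l+v\theta_l+e_l\big)\le\bar a+v\bar\theta+4D\kappa=\bar a+v\bar\theta+v^2.$$
Consequently,
$$1-\bar\theta\le2v,\qquad V+\delta\le\bar a+3v.\tag{6}$$

**Step 2: Upgrades must be deterred by children.** Draw a uniformly random path $(u_1,\dots,u_D)$ down the tree. Let $\mathbb P_l$ be the joint law of this path and the equilibrium history when the user's type is $u_l$. Put $\gamma=10D^2v=D^{-2}$.

Fix $l<D$ and an epoch $j$. Let $H$ be a set of at most $BK_j$ level-$l$ nodes. For each $u\in H$, let $S(u)$ contain at most $B$ children of $u$. All these sets may depend on $h_j$. We claim that
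$$\mathbb P_l[u_l\in H]\ \le\ \mathbb P_{l+1}[u_l\in H,\ u_{l+1}\notin S(u_l)]+\gamma.\tag{7}$$

Deviate at checkpoint $j$ by revealing all $D$ default items, together with upgrades containing exactly the pairs $(u,S(u))$ for $u\in H$. These items fit because $K_j\ge2D\ge8$ implies $D+\lceil K_j/3\rceil\le K_j$. Every type then has loss at most $\epsilon$, so the deviation is welfare-feasible.

Couple the deviation with equilibrium play through $h_j$. Measure the payoff relative to the default payoff at the user's level. This relative payoff is always at least $-g$.

Suppose the user chooses its personal item in the equilibrium play. Then no item revealed before the checkpoint attracts it. The relative payoff from the deviation is $g$ if the user belongs to $H$, is $-g$ if a new upgrade attracts it, and is nonnegative otherwise. On the complementary event, these lower bounds overstate the payoff by at most $2g\le1$. By (6), that event has probability at most $2v$. The deviation thus earns at least
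$$\bar a+\frac gD\Big(\mathbb P_l[u_l\in H]-\mathbb P_{l+1}[u_l\in H,\ u_{l+1}\notin S(u_l)]\Big)-2v.$$
By assistant optimality and (6), it earns at most $\bar a+3v$. Since $5vD/g\le\gamma$, this proves (7).

**Step 3: Constructing a path through light children.** Let $A_j$ be the set of nodes whose personal items are revealed in epoch $j$. For a node $u$, let $\tau(u)$ be the first $j$ such that $A_j$ meets the subtree rooted at $u$, including $u$ itself. Set $\tau(u)=\infty$ if there is no such epoch. The value of $\tau$ is nondecreasing down every path. By (6),
$$\mathbb P_l[\tau(u_l)=\infty]\le1-\theta_l\le2vD\le\gamma.\tag{8}$$

If $\tau(u)<\infty$, let $c(u)\ge1$ count the nodes of $A_{\tau(u)}$ in the subtree of $u$. Let $S(u)$ consist of the children whose subtrees contain more than $c(u)/B$ of these nodes. Then $|S(u)|\le B$.

Let $E_l$ be the event that $\tau(u_l)<\infty$ and that $u_{i+1}\notin S(u_i)$ for every $i<l$. Since $\tau$ is nondecreasing, the event $E_l\cap\{\tau(u_l)=j\}$ has the form $\{u_l\in H_j\}$ for a set $H_j$ determined by $h_j$. The nodes in $H_j$ have disjoint subtrees, each meeting $A_j$. Hence $|H_j|\le|A_j|\le BK_j$. For $u\in H_j$, the set $S(u)$ is also determined by $h_j$.

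Sum (7) over the epochs and apply (8):
$$\mathbb P_l[E_l]\le\mathbb P_{l+1}[E_l,\ u_{l+1}\notin S(u_l)]+J\gamma\le\mathbb P_{l+1}[E_{l+1}]+(J+1)\gamma.$$
Since $\mathbb P_1[E_1]\ge1-\gamma$, induction gives
$$\mathbb P_D[E_D]\ge1-D(J+1)\gamma\ge1-1/s>0.$$

**Step 4: No such path exists.** Fix an outcome in $E_D$. The nodes on the path with a given value of $\tau$ are consecutive. From each such node to the next, the count $c$ falls by a factor of at least $B$. All counts satisfy $1\le c\le kT<B^{J+1}$. Each value of $\tau$ therefore occurs at most $J+1$ times, and
$$D\le J(J+1)\le(s-1)s<D.$$
This contradiction shows that $T\ge B^{s-1}$.

There are at most $D\big(n^D(n+1)^B+1\big)^{3B}$ upgrades. Thus $\ln N=O(B^2\ln B)$ for fixed $s$. For large $B$, we have $\ln N\le B^3$, and therefore $T\ge(\ln N)^{(s-1)/3}$. □
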